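\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TT}{\widetilde T}
\newcommand{\vb}{\overline v}
\newcommand{\pu}{\pi_{\mathrm u}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\copt}{c_{\mathrm{opt}}}
\newcommand{\Wopt}{W_{\mathrm{opt}}}
\newcommand{\Wpr}{W^{\mathrm{pr}}}

\begin{document}

\title{Near-Optimality of Priority Service Among Solar Contract Markets with Smoothly Distributed Premiums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which menu of ex-ante contracts best supports investment in distributed photovoltaic panels. We use the model of Davoudi, Qin, and Lin, in which risk-neutral buyers have a common inelastic load and different premiums for solar energy, and we assume that the premium has a positive Lipschitz density on a bounded interval. A market may list any $n$ contracts, with arbitrary dependence on weather and time. Buyers may hold arbitrary portfolios but cannot retrade them. We prove that for every outcome of such a market, a priority market with at most $n+m$ classes produces at least as much aggregate surplus \emph{in every state} from the same panels. Its long-term investment equilibria also have at least as much welfare. The constant $m$ depends only on the premium distribution and the lowest utility price. It equals one under an explicit condition, and $m=2$ suffices for a published San Francisco calibration. Under a further regularity condition on generation, we determine the least welfare loss of any $n$-contract market, which is asymptotic to an explicit constant times $n^{-2}$. For large $n$, a priority market with at most $n$ classes comes within $O(n^{-3})$ of the best market and induces exactly the socially optimal capacity, with no revenue risk for investors. Examples show that one extra class can be necessary, and that discrete premium distributions can require $n/3$ extra classes.
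\end{abstract}

\section{Introduction}\label{sec:intro}

The output of distributed photovoltaic (PV) panels can be sold after it is observed, or it can be contracted for in advance. The choice determines who receives solar energy when it is scarce, who bears the weather risk, and how many panels are built.

Davoudi, Qin, and Lin~\cite{dql} study this choice in a model that joins short-term market clearing to long-term entry by small investors. A real-time market that prices solar energy as a separate product induces the socially optimal capacity when investors are risk neutral. It must be cleared in every period, however, and it may induce too little capacity when investors dislike revenue risk. A market in which buyers rent panel capacity in advance has neither drawback, but it can induce too much capacity. It also misallocates energy, since each buyer receives the same share of output on dark and bright days.

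Panel capacity is only one of many products that could be sold in advance. A contract could deliver on summer afternoons only, or only when output is high, or according to any other function of the weather. With several contracts on offer, each buyer can combine them into a personal delivery profile. A designer who can list only a limited number of products therefore faces the following question:
\emph{Which menu of $n$ ex-ante contracts supports the best long-term outcome, and how close does it come to real-time pricing?}

This is a non-convex problem over $n$ delivery functions and a continuum of portfolios. One classical menu is priority service~\cite{cw,wilson}, in which buyers join classes that are served in order. It looks restrictive: $n$ classes give only $n$ delivery profiles, whereas even the single panel contract gives different profiles to buyers with different premiums. We show that, when premiums are smoothly distributed, all of this extra freedom is worth at most a bounded number of additional classes.

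\subsection{Organization and Contributions}

Section~\ref{sec:model} recalls the investment model, in which buyers are risk neutral and have a common inelastic load. Section~\ref{sec:markets} defines general contract markets without retrading and derives the equilibria of priority markets. Section~\ref{sec:compare} compares the two, and Section~\ref{sec:design} draws the consequences for welfare and capacity. Section~\ref{sec:case} gives two case studies. Proofs are in the appendices.

Our contributions, for premiums with a positive Lipschitz density on a bounded interval, are the following.
\begin{enumerate}[(a)]
\item Every outcome of every $n$-contract market is weakly dominated in aggregate surplus, state by state, by a priority market with at most $n+m$ classes (Theorem~\ref{thm:main}). The constant $m$ does not depend on $n$, on the contracts, or on the distribution of generation and load. We have $m=1$ if premiums do not exceed the utility price and the Lipschitz constant of their log-density, times the length of their range, is at most $3$. The bound $n+1$ cannot be lowered, and no uniform additive bound holds for discrete premiums (Proposition~\ref{prop:tight}).

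\item Suppose also that the ratio of generation to load has a positive Lipschitz density over the relevant range. Then, for large $n$, one extra class suffices for welfare, and priority service is exactly optimal among markets that do not waste scarce energy. The least welfare loss over all $n$-contract markets is asymptotic to an explicit constant times $n^{-2}$ (Theorem~\ref{thm:design}).

\item Under the same conditions and for large $n$, a priority market with at most $n$ classes has welfare within $O(n^{-3})$ of the best $n$-contract market, and all of its long-term equilibria have exactly the socially optimal capacity (Theorem~\ref{thm:design}). This remains true under the investor risk aversion modeled in~\cite{dql}.
\end{enumerate}

\subsection{Related Literature}

The theory of priority service is due to Chao and Wilson~\cite{cw} and Wilson~\cite{wilson}. They show that a continuum of classes reproduces the efficient allocation, study its pricing and capacity incentives, and show that $n$ classes lose $O(n^{-2})$. McAfee~\cite{mcafee} bounds the loss with two classes. Related contracts for uncertain power supply are studied in~\cite{tv,bitar,cow}. The priority contracts, their prices, and the $O(n^{-2})$ upper bound used below come from this literature. The asymptotic spacing of the classes is the calculation of Panter and Dite~\cite{pd} for scalar quantizers. These results compare priority service with the first best or with random rationing. What we add is a comparison with every other menu of the same size, which to our knowledge has not been obtained before.

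Choosing a limited number of securities is a standard problem in the theory of incomplete markets~\cite{dr}. In mean-variance economies it reduces to an eigenvalue problem~\cite{dl}. That reduction is unavailable here, because utility is piecewise linear and deliveries cannot be negative. Khajepour \emph{et al.}~\cite{kprz} prove limit results for risk markets as a given sequence of instruments is added, whereas we optimize over the instruments. Our problem also resembles low-rank approximation of kernels in the mean~\cite{mp}. Our proof uses two classical tools: Gallai's piercing theorem for intervals and the nonsingularity of strictly diagonally dominant matrices.

The closest work is~\cite{dql}, which builds on the panel rental market of Ju, Lin, and Huang~\cite{jlh}. We take from~\cite{dql} the model, the welfare benchmark, the treatment of investor risk, and the calibration. That paper compares three given mechanisms and does not optimize the traded products.

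\section{Investment Model}\label{sec:model}

\subsection{States, Buyers, and Investors}

A \emph{state} $\omega$ records the operation period and everything realized in it. It determines the generation per unit capacity $G\ge0$, the load $L>0$, and the utility price $\pu\ge\pmin>0$. These are bounded random variables with an arbitrary joint distribution. Drawing the period at random includes the heterogeneous-period model of~\cite{dql}. We write $R:=G/L$, so that capacity $c$ generates $cR$ times the load.

Buyers form the continuum $[0,1]$, and each has load $L$. Buyer $i$ values a unit of solar-served load at $\pu+v_i$, where $v_i\in[0,\vb]$ is the \emph{solar premium}. Energy beyond the load has no value. Premiums have density $f_V$ and complementary distribution function $\overline F_V$.

\begin{assumption}[Smooth premiums]\label{as:V}
The density $f_V$ is positive on $[0,\vb]$, and $\log f_V$ is Lipschitz there with constant $\Lambda\ge0$.
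\end{assumption}

This adds Lipschitz continuity to the assumption in~\cite{dql} that $f_V$ is bounded away from zero. The \emph{rank} of buyer $i$ is $\rho_i:=\overline F_V(v_i)$. Ranks are uniform on $[0,1]$, and the premium at rank $p$ is the decreasing function $\nu(p):=\overline F_V^{-1}(p)$.

Infinitesimal investors enter freely at a cost of $\pi_0>0$ per unit capacity. The factor $\TT$ converts an expected amount per period into a present value over the panel lifespan. As in~\cite{dql}, we assume $\pi_0<\TT\,\E[\pu G]$.

\subsection{Benchmark: Socially Optimal Investment}

If buyer $i$ receives solar energy $y_i(\omega)\ge0$, the aggregate surplus in state $\omega$ and the long-term welfare are
\begin{equation}\label{eq:welfare}
U(y;\omega):=\int(\pu+v_i)\min\{y_i(\omega),L\}\dd i,
\qquad
W(c,y):=\TT\,\E[U(y;\omega)]-\pi_0c.
\end{equation}
This is the welfare criterion of~\cite{dql} up to an additive constant. The efficient allocation serves buyers in order of rank. With
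\[
B(s):=\int_0^{\min\{s,1\}}\nu(p)\dd p,\qquad s\ge0,
\]
its welfare at capacity $c$ is
\begin{equation}\label{eq:firstbest}
W^\star(c):=\TT\,\E\bigl[L\bigl(\pu\min\{cR,1\}+B(cR)\bigr)\bigr]-\pi_0c.
\end{equation}
This concave function attains its maximum $\Wopt$ at a capacity $\copt>0$. The product-differentiated real-time market achieves this benchmark with risk-neutral investors~\cite[Theorems~1 and~2]{dql}.

\section{Contract Markets and Their Equilibria}\label{sec:markets}

\subsection{General Contract Markets}

A contract is a measurable function $X_j(\omega)$ that gives the energy delivered per unit held. Buyers choose their holdings before the state is known.

\begin{definition}[$n$-contract outcome]\label{def:outcome}
A pair $(c,y)$ with $c\ge0$ is an \emph{$n$-contract outcome} if there are real-valued contracts $X_1,\dots,X_n$ and real holdings $q_{ij}$, integrable in $i$, such that in every state
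\begin{equation}\label{eq:outcome}
y_i(\omega)=\sum_{j=1}^nq_{ij}X_j(\omega)\ge0,
\qquad
\int y_i(\omega)\dd i\le cG(\omega).
\end{equation}
Its \emph{holdings space} $Y\subset L^1[0,1]$ is the span of the $n$ functions $i\mapsto q_{ij}$. The outcome is \emph{waste-free} if $\int\min\{y_i,L\}\dd i=cG$ in almost every state with $cG\le L$.
\end{definition}

The panel market of~\cite{dql} has $n=1$ and $X_1=G$. Renting panels separately for each of $n$ seasons or times of day gives $n$ contracts. The definition also allows short positions, swaps, and contracts that are not monotone in output. It says nothing about prices, because payments cancel in~\eqref{eq:welfare}. An upper bound for $n$-contract outcomes thus holds however the holdings and capacity are determined, including under subsidies or market power.

\subsection{Priority Markets}

A \emph{priority market} with $N$ classes is given by thresholds $0=r_0<r_1<\dots<r_N$. Contract $j$ delivers $L\xi_j$, where
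\[
\xi_j:=\min\Bigl\{1,\frac{(R-r_{j-1})_+}{r_j-r_{j-1}}\Bigr\}.
\]
One unit of panel capacity backs $r_j-r_{j-1}$ units of contract $j$, for every $j$ at once. These promises can always be met, since they total $\min\{G,r_NL\}$. A buyer subscribes for at most their own load, choosing from $\mathcal Q:=\{q\in\reals_+^N:\sum_jq_j\le1\}$. At per-period prices $\pi=(\pi_1,\dots,\pi_N)$, the buyer's expected gain is $\sum_jq_j(b_j(v_i)-\pi_j)$, where
\[
b_j(v):=\E[L(\pu+v)\xi_j].
\]

\begin{definition}[Short-term and long-term equilibrium]\label{def:eq}
Prices $\pi\ge0$ and holdings $q$ form a \emph{competitive equilibrium} (CE) at capacity $c$ if almost every buyer chooses optimally in $\mathcal Q$ and, for each $j$,
\begin{equation}\label{eq:clear}
\int q_{ij}\dd i\le c(r_j-r_{j-1}),
\end{equation}
with equality when $\pi_j>0$. The triple $(c,\pi,q)$ is a \emph{long-term equilibrium} if, in addition, $\TT\sum_j\pi_j(r_j-r_{j-1})\le\pi_0$, with equality when $c>0$.
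\end{definition}

The last requirement is the zero-profit condition of the investment game in~\cite{dql}.

Let $P$ be a partition $0=p_0<\dots<p_N=1$ of the ranks into $N$ \emph{cells}, and let $c>0$. The \emph{class outcome} $y^{c,P}$ uses the thresholds $r_j=p_j/c$ and gives one unit of contract $j$ to each buyer in cell $j$. It is a waste-free $N$-contract outcome. For a function $\Phi$ on $[0,\infty)$, let $\Phi_P$ interpolate $\Phi$ linearly between the points $p_j$ and agree with $\Phi$ beyond $1$. Then
\begin{equation}\label{eq:classsurplus}
U(y^{c,P};\omega)=L\bigl(\pu\min\{cR,1\}+B_P(cR)\bigr).
\end{equation}

The next two lemmas adapt standard facts about priority pricing~\cite{cw} and linear markets to this setting. Let $\Gamma(s):=s\nu(s)$ for $s\le1$ and $\Gamma(s):=0$ for $s>1$.

\begin{lemma}[CE of a priority market]\label{lem:ce}
For every $\sigma\in[0,b_N(0)]$, the class outcome $y^{c,P}$ is a CE at capacity $c$ with prices
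\begin{equation}\label{eq:prices}
\pi_N=b_N(0)-\sigma,\qquad
\pi_j=\pi_{j+1}+b_j(\nu(p_j))-b_{j+1}(\nu(p_j)),\quad 1\le j<N.
\end{equation}
The total revenue of panel owners per period is
\begin{equation}\label{eq:revenue}
\E\bigl[L\bigl(\pu\min\{cR,1\}+\Gamma_P(cR)\bigr)\bigr]-\sigma.
\end{equation}
\end{lemma}

\begin{lemma}[Long-term equilibrium of a priority market]\label{lem:lt}
Every priority market has a long-term equilibrium. Each long-term equilibrium maximizes $W$ over all $c\ge0$ and all holdings in $\mathcal Q$ that satisfy the inequalities~\eqref{eq:clear}.
\end{lemma}

\begin{remark}[Risk-averse investors]\label{rem:risk}
Revenue per unit capacity, $\varrho:=\sum_j\pi_j(r_j-r_{j-1})$, is not random. The conditional value-at-risk criterion of~\cite{dql}, with weight $\eta\ge0$, replaces it by $\varrho-\eta(\pi_0/\TT-\varrho)_+$. This is above, at, or below $\pi_0/\TT$ exactly when $\varrho$ is. As for the panel market in~\cite{dql}, the long-term equilibria are therefore the same for every $\eta$.
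\end{remark}

\section{Comparison of Priority and General Contract Markets}\label{sec:compare}

Define the integer
\begin{equation}\label{eq:m}
m:=\begin{cases}
1,&\text{if }\Lambda\vb\le3\text{ and }\vb\le\pmin,\\[2pt]
\bigl\lceil\max\{1,\vb/\pmin\}\,e^{\Lambda\vb/3}\bigr\rceil,&\text{otherwise.}
\end{cases}
\end{equation}
The first case allows densities that vary by a factor of up to $e^3\approx20$ over their support.

\begin{theorem}[Dominance of priority markets]\label{thm:main}
Suppose Assumption~\ref{as:V} holds. For every $n\ge1$ and every $n$-contract outcome $(c,y)$ with $c>0$, there is a partition $P$ with at most $n+m$ cells such that the following hold.
\begin{enumerate}
\item \emph{Short term}: In every state $\omega$,
\begin{equation}\label{eq:dominance}
U(y;\omega)\le U(y^{c,P};\omega).
\end{equation}
\item \emph{Long term}: The priority market with thresholds $p_j/c$ has a long-term equilibrium, and each of its long-term equilibria has welfare at least $W(c,y)$.
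\end{enumerate}
If the holdings space contains the constant function, then $n+m-1$ cells suffice.
\end{theorem}

The partition depends on the outcome only through its holdings space. The same $P$ works in all seasons and at all supply levels, so the short-term comparison does not depend on beliefs about the weather. It also holds for any social criterion that is increasing in the aggregate surplus of each state. When $m=1$, two classes do at least as well as the panel market, and three classes do at least as well as any pair of contracts.

The proof has a geometric outline. Priority service replaces the concave curve of efficient surplus by an inscribed polygon. We call an interval of ranks \emph{beaten} if some allocation in the holdings space lies above the chord over that interval. A dominating polygon needs a vertex inside every beaten interval, so it is enough to bound the number of disjoint beaten intervals. To beat a chord, an allocation must gain more by discriminating among the buyers in the interval than it loses elsewhere. After a suitable weighting, these inequalities say that a certain matrix is strictly diagonally dominant. Apart from at most $m-1$ exceptions, each disjoint beaten interval therefore uses one dimension of the holdings space.

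The next result shows that neither the extra class nor a condition on the premiums can be dropped. In it, to \emph{dominate} an outcome means to satisfy~\eqref{eq:dominance} in every state at the same capacity.

\begin{proposition}[Limits of the comparison]\label{prop:tight}
\leavevmode
\begin{enumerate}
\item For every $n\ge1$ and every density satisfying Assumption~\ref{as:V}, there is an $n$-contract outcome on a finite state space that no class outcome with at most $n$ classes dominates.
\item Let the premium instead take $4r$ equally spaced and equally likely values, with ties in rank broken arbitrarily. There is a waste-free $3r$-contract outcome on a finite state space that no class outcome with fewer than $4r$ classes dominates.
\end{enumerate}
\end{proposition}

\section{Optimal Welfare and Equilibrium Panel Capacity}\label{sec:design}

Let $W_n$ be the supremum of welfare over all $n$-contract outcomes. Let $\Wpr_n$ be the supremum over class outcomes with at most $n$ classes. Capacity is free to vary in both. Theorem~\ref{thm:main} gives
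\begin{equation}\label{eq:sandwich}
\Wpr_n\le W_n\le\Wpr_{n+m},\qquad n\ge1.
\end{equation}
The design problem is thus bracketed by two finite-dimensional problems. To evaluate them, we impose a condition on generation.

\begin{assumption}[Smooth generation]\label{as:G}
For some $\overline r>1/\copt$, the measure $\E[L\one\{R\in\cdot\}]$ has a density $\varphi$ on $(0,\overline r]$ that is Lipschitz and bounded away from zero.
\end{assumption}

An atom at $R=0$, such as nighttime, is allowed. In the baseline model of~\cite{dql}, $\varphi(r)=L^2f_G(Lr)$, where $f_G$ is the density of $G$, and the assumption holds whenever $f_G(0)>0$. Define
\begin{equation}\label{eq:K}
K:=\frac1{12\,\copt}\left(\int_0^{\vb}f_V(v)^{2/3}\,\varphi\!\left(\frac{\overline F_V(v)}{\copt}\right)^{1/3}\dd v\right)^3.
\end{equation}

\begin{theorem}[Best market with $n$ contracts]\label{thm:design}
Suppose Assumptions~\ref{as:V} and~\ref{as:G} hold. There are constants $n_0$ and $C_0$, depending only on the model primitives, for which the following hold.
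\begin{enumerate}
\item \emph{Least welfare loss}:
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}n^2\,(\Wopt-W_n)=\TT K.
\end{equation}
\item \emph{One extra class}: For $n\ge n_0$, we have $W_n\le\Wpr_{n+1}$, and every waste-free $n$-contract outcome has welfare at most $\Wpr_n$.
\item \emph{Optimal investment}: For $n\ge n_0$, there is a priority market with at most $n$ classes in which every long-term equilibrium has capacity exactly $\copt$ and welfare at least $W_n-C_0n^{-3}$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:rate}, the number of contracts needed to come within $\varepsilon$ of the real-time benchmark is asymptotic to $(\TT K/\varepsilon)^{1/2}$ as $\varepsilon\to0$, however the contracts are written. The gain from using anything other than priority service is only an $O(1/n)$ fraction of the remaining loss.

Part~3 and Remark~\ref{rem:risk} give a single market with the optimal capacity of the real-time mechanism and the riskless revenue of the panel mechanism. The designer must know the primitives to set its thresholds. In particular, the last threshold is $1/\copt$. The designer need not know the premium of any individual buyer.

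\section{Case Studies}\label{sec:case}

\subsection{San Francisco Calibration}

The calibration in~\cite{dql} has 16 representative periods, with utility prices of at least $47.26$ cents/kWh. The premium is exponential with rate $0.2856$ per cent/kWh, truncated at $\vb=20.27$ cents/kWh. Thus $\Lambda\vb\approx5.79$, which lies outside the first case of~\eqref{eq:m}. Using the exact shape of the density improves on the second case.

\begin{proposition}[Truncated exponential premiums]\label{prop:sf}
If $f_V(v)\propto e^{-\Lambda v}$ on $[0,\vb]$, with $0<\Lambda\vb\le5.8$ and $\vb\le\pmin$, then Theorem~\ref{thm:main} holds with $m=2$.
\end{proposition}

For this calibration, three priority classes therefore match or exceed the surplus of the panel market in every period and at every irradiance level, and $n+2$ classes do the same for any $n$-contract outcome. No irradiance or load data enter this conclusion.

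\subsection{Uniform Premiums and Generation}

Let $L$ and $\pu$ be constant, let $G$ be uniform on $[0,\overline g]$, and let the premium be uniform on $[0,\vb]$ with $\vb\le\pu$. Then $m=1$. For $c\ge L/\overline g$ and cell lengths $h_j$, integrating~\eqref{eq:classsurplus} gives
\[
W(c,y^{c,P})=\TT L\Bigl[\pu+\frac{\vb}2-\frac L{c\,\overline g}\Bigl(\frac{\pu}2+\frac{\vb}6+\frac{\vb}{12}\sum_jh_j^3\Bigr)\Bigr]-\pi_0c.
\]
Welfare is concave in $c$ on $(0,\infty)$, and the stationary point of this expression exceeds $L/\overline g$ because $\pi_0<\TT\pu\overline g/2$. Equal cells are optimal, so
\[
\Wpr_n=\TT L\Bigl(\pu+\frac{\vb}2\Bigr)-2L\sqrt{\frac{\TT\pi_0}{\overline g}\Bigl(\frac{\pu}2+\frac{\vb}6+\frac{\vb}{12n^2}\Bigr)},
\]
and $\Wopt$ is the limit as $n\to\infty$. The loss $\Wopt-\Wpr_n$ is proportional to $\sqrt{1+\tau/n^2}-1$, where $\tau=\vb/(6\pu+2\vb)\le1/8$. Hence~\eqref{eq:sandwich} yields, for every $n\ge1$,
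\[
\frac1{(n+1)^2}\le\frac{\Wopt-W_n}{\Wopt-\Wpr_1}\le\frac{\Wopt-\Wpr_n}{\Wopt-\Wpr_1}\le\frac{1+\sqrt{1+\tau}}{2n^2}<\frac{1.031}{n^2}.
\]
For example, four classes remove more than $93\%$ of the loss from sharing output equally, and no market with four contracts removes more than $96\%$.

\section{Concluding Remarks}

We have compared priority service with every other menu of ex-ante contracts for solar output. When buyers have a common inelastic load and smoothly distributed premiums, a bounded number of extra classes makes up for any choice of contracts and portfolios, in every state. When generation is also smooth, this identifies the asymptotic welfare cost of replacing real-time pricing by $n$ contracts. For large $n$, it also gives a nearly optimal market that induces the socially optimal capacity.

The results do not cover retrading, price-responsive demand, or buyers with different load shapes. In these settings a single priority order need not be the right comparison. It also remains open how many classes are needed in the worst case over arbitrary premium distributions with $\vb\le\pmin$. Proposition~\ref{prop:tight} shows that the number can be as large as $4n/3$.

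\appendices

\section{Proofs for Section~\ref{sec:markets}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ce}]
Since $\xi_j\ge\xi_{j+1}$, the difference $b_j(v)-b_{j+1}(v)$ is nonnegative and nondecreasing in $v$. All prices in~\eqref{eq:prices} are therefore nonnegative. A buyer weakly prefers contract $j$ to contract $j+1$ if $v\ge\nu(p_j)$, and has the reverse weak preference if $v\le\nu(p_j)$. Hence contract $j$ is a best contract for the buyers in cell $j$. Their gain is at least $b_N(v)-\pi_N\ge\sigma\ge0$, so one unit of it is optimal in $\mathcal Q$. The demand for contract $j$ is $p_j-p_{j-1}=c(r_j-r_{j-1})$, so the market clears.

Set $\xi_{N+1}=0$ and recall that $\nu(p_N)=0$. Summation by parts gives
\[
\sum_{j=1}^N(p_j-p_{j-1})\pi_j=\E\Bigl[L\sum_{j=1}^Np_j\bigl(\pu+\nu(p_j)\bigr)(\xi_j-\xi_{j+1})\Bigr]-\sigma.
\]
As a function of $cR$, the difference $\xi_j-\xi_{j+1}$ is linear on each cell, equals one at $p_j$, vanishes at the other breakpoints, and is constant beyond $1$. This yields~\eqref{eq:revenue}.
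\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lt}]
Write $a_j:=r_j-r_{j-1}$ and consider the finite convex function
\[
\Psi(\pi):=\int\max_{q\in\mathcal Q}\,q\cdot\bigl(b(v_i)-\pi\bigr)\dd i,\qquad\pi\in\reals^N.
\]
Its subgradients at $\pi$ are exactly the vectors $-\int q_i\dd i$, where $q_i$ is a measurable optimal choice at $\pi$. Indeed, these vectors form a compact convex set, namely minus a weighted sum of the finitely many faces of $\mathcal Q$. By dominated convergence, the support function of this set is the directional derivative of $\Psi$.

Let $\pi$ minimize $\Psi$ over the simplex $\{\pi\ge0:a\cdot\pi\le\pi_0/\TT\}$. The Karush--Kuhn--Tucker conditions give optimal choices $q_i$, a multiplier $c\ge0$ for the last constraint, and multipliers $\mu_j\ge0$ such that
\[
\int q_{ij}\dd i=ca_j-\mu_j,\qquad\mu_j\pi_j=0,\qquad c\,(\pi_0/\TT-a\cdot\pi)=0.
\]
These are the conditions of Definition~\ref{def:eq}.

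Now take any long-term equilibrium $(c,\pi,q)$ and any feasible $(c',q')$. Holdings in $\mathcal Q$ never deliver more than $L$, so the welfare of $(c',q')$ is
\[
\TT\int q_i'\cdot b(v_i)\dd i-\pi_0c'\le\TT\Psi(\pi)+c'\bigl(\TT a\cdot\pi-\pi_0\bigr)\le\TT\Psi(\pi).
\]
Both inequalities are equalities for $(c,q)$.
\end{IEEEproof}

\section{Proofs for Section~\ref{sec:compare}}

Fix the holdings space $Y$, and let $d:=\dim(Y+\reals\one)\le n+1$, where $\one$ is the constant function. For nonnegative $z\in L^1[0,1]$ and $s\ge0$, define
\[
s(z):=\int z_i\dd i,\qquad u(z):=\int(\pmin+v_i)\min\{z_i,1\}\dd i,\qquad A(s):=\pmin\min\{s,1\}+B(s).
\]
The function $A$ is concave and nondecreasing on $[0,\infty)$. Serving buyers in order of rank is efficient, so $u(z)\le A(s(z))$.

For a closed interval $J\subset[0,1]$ of positive length, let $\chi_J$ be the affine function that agrees with $A$ at both endpoints of $J$. We call $J$ \emph{beaten} if some nonnegative $z\in Y$, called a \emph{witness}, satisfies $u(z)>\chi_J(s(z))$.

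\subsection{Three Lemmas}

\begin{lemma}[From beaten intervals to a partition]\label{lem:pierce}
If every family of pairwise disjoint beaten intervals has at most $k$ members, there is a partition $P$ with at most $k+1$ cells such that $u(z)\le A_P(s(z))$ for all nonnegative $z\in Y$.
\end{lemma}

\begin{IEEEproof}
Any finite family of beaten intervals can be met by $k$ points. To see this, use Gallai's argument: select the smallest right endpoint, discard the intervals that contain it, and repeat. The intervals that supply the selected points are pairwise disjoint, so at most $k$ points are selected.

For each beaten interval, the tuples in $[0,1]^k$ that have a coordinate in it form a closed set. By compactness, one tuple meets all beaten intervals. Let $P$ consist of its coordinates together with $0$ and $1$.

Since $\chi_J$ depends continuously on the endpoints of $J$, every beaten interval contains a beaten interval in its interior. Hence no cell of $P$ is beaten. If $s(z)$ lies in a cell $J$, then $u(z)\le\chi_J(s(z))=A_P(s(z))$. If $s(z)>1$, then $u(z)\le A(1)=A_P(s(z))$.
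\end{IEEEproof}

To bound $k$, consider any partition with cells $J_1,\dots,J_N$ in increasing order of rank. Let $I_l$ be the set of buyers in cell $l$. Their premiums range over an interval $[v_l^-,v_l^+]$, with $v_l^-=v_{l+1}^+$. We call the points $v_l^\pm$ the \emph{cutoffs} of the partition. Let $\lambda_l$ be the mean premium on $I_l$, and put
\[
\alpha_l:=v_l^+-\lambda_l>0,\qquad\beta_l:=\lambda_l-v_l^->0.
\]
Define positive weights by $\kappa_1:=1$ and $\kappa_{l+1}\alpha_{l+1}=\kappa_l\beta_l$. Each cutoff $b$ then has a well-defined \emph{height} $H(b):=\kappa_l|b-\lambda_l|$, where $l$ is any cell adjacent to $b$. We call cell $j$ \emph{dominant} if
\begin{equation}\label{eq:dominant}
H(b)\le\kappa_j\min\bigl\{|b-\lambda_j|,\ \pmin+\lambda_j\bigr\}\qquad\text{for every cutoff }b.
\end{equation}

\begin{lemma}[Dimension bound]\label{lem:dim}
In any partition, at most $d-1$ cells are both dominant and beaten.
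\end{lemma}

\begin{IEEEproof}
Define $w_l(i):=\kappa_l(v_i-\lambda_l)\one\{i\in I_l\}$, and note that $\int w_l=0$. Let $S$ be the set of dominant beaten cells. Choose a witness $z^j$ for each $j\in S$, and form the matrix
\[
M_{jl}:=\int w_l\,z^j,\qquad j,l\in S.
\]
We show that $M$ is strictly diagonally dominant by rows.

Fix $j\in S$. Split its witness into the energy used, $x:=\min\{z^j,1\}$, and the energy wasted, $e:=z^j-x\ge0$. Let $x^\circ$ be the indicator of $I_1\cup\dots\cup I_{j-1}$. The chord $\chi_{J_j}$ has slope $\pmin+\lambda_j$ and passes through the point $(s(x^\circ),u(x^\circ))$. Therefore
\[
u(z^j)-\chi_{J_j}(s(z^j))=\int(v_i-\lambda_j)(x-x^\circ)-(\pmin+\lambda_j)\int e.
\]
On earlier cells, $v_i>\lambda_j$ and $x\le x^\circ$. On later cells, $v_i<\lambda_j$ and $x\ge x^\circ$. The witness inequality thus reads
\begin{equation}\label{eq:witness}
\int_{I_j}(v_i-\lambda_j)x>\int_{I_j^c}|v_i-\lambda_j|\,|x-x^\circ|+(\pmin+\lambda_j)\int e.
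\end{equation}

Let $l\ne j$. On $[v_l^-,v_l^+]$, the function $\kappa_l|v-\lambda_l|$ is convex. The function $\kappa_j\min\{|v-\lambda_j|,\pmin+\lambda_j\}$ is concave there, because $\lambda_j$ lies outside this interval. By~\eqref{eq:dominant}, the first is at most the second at both endpoints, and hence throughout. Moreover, $x^\circ$ is constant on $I_l$ and $w_l$ has mean zero, so $M_{jl}=\int w_l(x-x^\circ+e)$. The sets $I_l$ are disjoint up to null sets, and it follows that
\begin{equation}\label{eq:offdiag}
\sum_{l\in S\setminus\{j\}}|M_{jl}|\le\kappa_j\Bigl(\int_{I_j^c}|v_i-\lambda_j|\,|x-x^\circ|+(\pmin+\lambda_j)\int_{I_j^c}e\Bigr).
\end{equation}
For the diagonal entry, $v_i-\lambda_j\ge-(\pmin+\lambda_j)$ gives
\begin{equation}\label{eq:diag}
M_{jj}\ge\kappa_j\Bigl(\int_{I_j}(v_i-\lambda_j)x-(\pmin+\lambda_j)\int_{I_j}e\Bigr).
\end{equation}
By~\eqref{eq:witness}, the right side of~\eqref{eq:diag} strictly exceeds the right side of~\eqref{eq:offdiag}.

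Thus $M$ is nonsingular. The functionals $z\mapsto\int w_lz$, $l\in S$, are then linearly independent on $Y+\reals\one$. All of them vanish on $\one$, so $|S|\le d-1$.
\end{IEEEproof}

The \emph{width} of a rank interval $[p,p']$ is $\nu(p)-\nu(p')$. Let $\gamma:=\Lambda/3$. We call an interval of width $D$ \emph{narrow} if
\begin{equation}\label{eq:narrow}
D\,e^{\gamma(\vb-D)}\le\min\{\vb,\pmin\}.
\end{equation}
In particular, every interval of width at most $D_0:=\min\{\vb,\pmin\}e^{-\gamma\vb}$ is narrow.

\begin{lemma}[Narrow cells are dominant]\label{lem:narrow}
In any partition, all cutoffs $b,b'$ satisfy
\begin{equation}\label{eq:height}
H(b)\le H(b')\,e^{\gamma|b-b'|},
\end{equation}
and every narrow cell is dominant.
\end{lemma}

\begin{IEEEproof}
It suffices to prove~\eqref{eq:height} for the two cutoffs of one cell $l$, whose heights have ratio $\alpha_l/\beta_l$. If $\Lambda=0$, this ratio is one. Otherwise, let $D$ be the width of the cell and put $x:=\Lambda D/2$. The function $f_V(v)e^{-\Lambda v}$ is nonincreasing and $f_V(v)e^{\Lambda v}$ is nondecreasing. By likelihood-ratio ordering, $\lambda_l$ lies between the means of the densities proportional to $e^{-\Lambda v}$ and $e^{\Lambda v}$ on $[v_l^-,v_l^+]$. That is,
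\[
\Bigl|\lambda_l-\frac{v_l^-+v_l^+}2\Bigr|\le\frac D2\,\mathcal L(x),\qquad\mathcal L(x):=\coth x-\frac1x.
\]
With $t:=\tanh(x/3)$, the triple-angle formula gives $\coth x-t=(1-t^4)/(3t+t^3)$. Comparing power series term by term,
\[
x=3t+t^3+\tfrac35t^5+\tfrac37t^7+\dots\le3t+t^3+3t^5+t^7+\dots=\frac{3t+t^3}{1-t^4}.
\]
Hence $\mathcal L(x)\le t$. Both $\alpha_l/\beta_l$ and its reciprocal are therefore at most $(1+t)/(1-t)=e^{2x/3}=e^{\gamma D}$. This proves~\eqref{eq:height}.

Now let cell $j$ be narrow, with width $D$, and let $b$ be any cutoff. Let $b'$ be the cutoff of cell $j$ nearest to $b$, and put $\delta:=|b-b'|\le\vb-D$ and $a:=|b'-\lambda_j|\le D$. By~\eqref{eq:height}, $H(b)\le\kappa_jae^{\gamma\delta}$. By~\eqref{eq:narrow}, $ae^{\gamma\delta}\le\pmin$. The convex function $\delta\mapsto D(e^{\gamma\delta}-1)-\delta$ vanishes at $0$ and, again by~\eqref{eq:narrow}, is nonpositive at $\vb-D$. It is therefore nonpositive in between, so $ae^{\gamma\delta}\le a+\delta=|b-\lambda_j|$. This proves~\eqref{eq:dominant}.
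\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
We first show that any partition has at most $m-1$ cells that are not narrow. In the first case of~\eqref{eq:m}, $\gamma\vb\le1$. The left side of~\eqref{eq:narrow} is then nondecreasing in $D\in[0,\vb]$, so it is at most $\vb=\min\{\vb,\pmin\}$, and every cell is narrow. In the second case, each cell that is not narrow has width greater than $D_0$. The number of such cells is thus strictly less than $\vb/D_0\le m$.

Take any finite family of pairwise disjoint beaten intervals, and complete it to a partition by filling the gaps. By Lemmas~\ref{lem:dim} and~\ref{lem:narrow}, the family has at most $(d-1)+(m-1)$ members. Lemma~\ref{lem:pierce} then gives a partition $P$ with at most $d+m-1$ cells. This number is at most $n+m$, and at most $n+m-1$ if $\one\in Y$.

Fix a state and put $z:=y(\omega)/L(\omega)$. By~\eqref{eq:outcome}, $z$ is a nonnegative element of $Y$ with $s(z)\le cR$. Since $A_P$ is nondecreasing and $\pu\ge\pmin$,
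\begin{equation}\label{eq:statewise}
\frac{U(y;\omega)}L=u(z)+(\pu-\pmin)\int\min\{z_i,1\}\dd i\le A_P(cR)+(\pu-\pmin)\min\{cR,1\}.
\end{equation}
By~\eqref{eq:classsurplus}, the right side equals $U(y^{c,P};\omega)/L$. This proves part~1. Taking expectations gives $W(c,y)\le W(c,y^{c,P})$, and part~2 follows from Lemma~\ref{lem:lt}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{IEEEproof}
In both constructions $c=L=1$. Each listed allocation is delivered in a separate state, in which $G$ equals its integral.

\emph{Part 1.} Choose $0=t_0<t_1<\dots<t_n<1$. Take as holdings the functions $\one\{\rho_i\le t_j\}$ for $1\le j<n$, together with
\[
\zeta_i:=\one\{\rho_i>t_{n-1}\}+\one\{t_{n-1}<\rho_i\le t_n\}.
\]
The allocations are the first $n-1$ holdings themselves and $\one\{\rho_i\le t_{n-1}\}+\zeta_i/2$. The first $n-1$ are efficient. Since $B$ is strictly concave on $[0,1]$, a dominating partition must have $t_1,\dots,t_{n-1}$ among its breakpoints. If it has at most $n$ cells, its last cell is $[t_{n-1},1]$. Within that cell, the last allocation gives $1$ to the buyers with higher premiums and $1/2$ to the others. This is strictly better than sharing the same energy equally, so the partition does not dominate.

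\emph{Part 2.} Let $\delta$ be the spacing of the premiums, and measure ranks, supply, and surplus in units of the mass of one premium value. Divide the values, in decreasing order, into $r$ groups of four. For each group, take three holdings that vanish outside the group and equal
\[
x^0=(1,1,1,1),\qquad x^1=(1,\tfrac9{10},0,0),\qquad x^2=(1,1,\tfrac9{10},0)
\]
on it. Their span contains $x^3:=\tfrac{10}9x^2-\tfrac{10}{81}x^1=(\tfrac{80}{81},1,1,0)$. For each group there are four allocations: earlier groups are fully served, later groups receive nothing, and the group itself receives one of $x^0,\dots,x^3$. No energy is wasted. The allocations with $x^0,x^1,x^2$ are efficient, and the one with $x^3$ falls short of the efficient surplus by $2\delta/81$.

The function $B$ has a kink at each boundary between premium values. Because of $x^0$, every boundary between groups is a breakpoint of any dominating partition. Identify the ranks of one group with $[0,4]$. Efficiency at supply $1.9$ requires either a breakpoint at $1.9$ or two breakpoints in $[1,2]$, one on each side of $1.9$. The same holds for $2.9$ and $[2,3]$. If there are at most two breakpoints in $(0,4)$, they must therefore be $1.9$ and $2.9$. At supply $3-\tfrac1{81}$, the class $[2.9,4]$ then shares $\tfrac1{10}-\tfrac1{81}$ equally. The resulting loss is $\tfrac{10}{11}(\tfrac1{10}-\tfrac1{81})\delta>2\delta/81$, so the partition does not dominate. Hence each group needs at least four classes.
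\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:design}}

Throughout, $C$ denotes a positive constant that depends only on the primitives and may change from line to line.

\subsection{Preliminary Estimates}

Fix a compact interval $\mathcal C\subset(1/\overline r,\,2\copt)$ with $\copt$ in its interior. The integrand in~\eqref{eq:firstbest} is concave in $c$ in every state. On $(0,1)$, the function $B''=-1/(f_V\circ\nu)$ is Lipschitz, negative, and bounded away from zero. The states with $1/4\le\copt R\le1/2$ have positive probability and satisfy $cR<1$ for all $c\in\mathcal C$. Thus $W^\star$ is strongly concave on $\mathcal C$. Together with global concavity, this gives
\begin{equation}\label{eq:strong}
W^\star(c)\le\Wopt-(c-\copt)^2/C\quad(c\in\mathcal C),\qquad
W^\star(c)\le\Wopt-1/C\quad(c\notin\mathcal C).
\end{equation}

For $c\in\mathcal C$, let $\varphi_c(s):=\varphi(s/c)/c$. The difference $B-B_P$ vanishes at $0$ and beyond $1$, so~\eqref{eq:classsurplus} gives
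\[
W(c,y^{c,P})=W^\star(c)-\TT\Delta(P,c),\qquad\Delta(P,c):=\int_0^1(B-B_P)\,\varphi_c\dd s.
\]
On a cell $[p,p']$ of length $h$, we have $\int_p^{p'}(B-B_P)=\frac12\int_p^{p'}(s-p)(p'-s)|B''(s)|\dd s$. By the mean value theorem for integrals, the cell contributes
\begin{equation}\label{eq:cell}
\frac{h^3}{12}\,|B''(s')|\,\varphi_c(s'')\in[h^3/C,\ Ch^3]
\end{equation}
to $\Delta(P,c)$, for some $s'$ and $s''$ in the cell.

Let $\Delta_N$ be the minimum of $\Delta(P,\copt)$ over partitions with at most $N$ cells. It is attained by compactness, and equal cells show that $\Delta_N\le C/N^2$. In a partition with $N+1$ cells, some two adjacent cells have total length at most $2/N$. Merging them gives
\begin{equation}\label{eq:merge}
0\le\Delta_N-\Delta_{N+1}\le C/N^3.
\end{equation}

By Assumption~\ref{as:G}, $\varphi_c\ge(1-C|c-\copt|)_+\,\varphi_{\copt}$ on $(0,1]$ for $c\in\mathcal C$. Every partition with at most $N$ cells therefore satisfies $\Delta(P,c)\ge\Delta_N-C|c-\copt|/N^2$. Combining this with~\eqref{eq:strong} and maximizing over $c$, we obtain for large $N$
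\begin{equation}\label{eq:fixc}
\Wopt-\TT\Delta_N\le\Wpr_N\le\Wopt-\TT\Delta_N+C/N^4.
\end{equation}

\subsection{The Three Claims}

\begin{IEEEproof}[Least welfare loss]
Let $\psi:=|B''|\varphi_{\copt}$. Both factors are uniformly continuous and bounded away from zero. Along any sequence of partitions whose largest cell length tends to zero, \eqref{eq:cell} gives
\[
\Delta(P,\copt)=\frac{1+o(1)}{12}\sum_{J}\Bigl(\int_J\psi^{1/3}\Bigr)^3,
\]
where the sum is over cells. The minimizing partitions form such a sequence, by~\eqref{eq:cell} and $\Delta_N\le C/N^2$. By Jensen's inequality, the sum is at least $N^{-2}(\int_0^1\psi^{1/3})^3$. Equality holds for the $N$ cells on which the integrals of $\psi^{1/3}$ are equal, and their lengths also tend to zero. Hence
\[
N^2\Delta_N\to\frac1{12}\Bigl(\int_0^1\psi^{1/3}\dd s\Bigr)^3=K,
\]
where the last step substitutes $s=\overline F_V(v)$. Since $m$ is fixed, \eqref{eq:sandwich} and~\eqref{eq:fixc} give~\eqref{eq:rate}.
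\end{IEEEproof}

\begin{IEEEproof}[One extra class]
It suffices to consider an $n$-contract outcome with $W(c,y)>\Wpr_n\ge\Wopt-C/n^2$. Since $W(c,y)\le W^\star(c)$, \eqref{eq:strong} gives $c\in\mathcal C$ for large $n$.

We claim that, for large $n$, every interval $J$ of width exactly $D_0$ is beaten. Such an interval has length at least $D_0\min f_V$. If it is not beaten, then in each state with $cR\in J$, the allocation $z=y(\omega)/L$ satisfies $u(z)\le\chi_J(s(z))\le\chi_J(cR)$. By the identity in~\eqref{eq:statewise}, the surplus in that state is below the efficient surplus by at least $L(A-\chi_J)(cR)$. Integrating as in~\eqref{eq:cell} gives $W(c,y)\le W^\star(c)-1/C$. This is impossible once $n$ exceeds a threshold that depends only on the primitives.

It follows that every beaten interval contains a beaten interval of width at most $D_0$, which is narrow. Any disjoint family of beaten intervals can thus be shrunk to a family of narrow ones and completed to a partition. By Lemmas~\ref{lem:dim} and~\ref{lem:narrow}, it has at most $d-1$ members. Lemma~\ref{lem:pierce} and~\eqref{eq:statewise} now give $W(c,y)\le\Wpr_d\le\Wpr_{n+1}$.

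Suppose also that the outcome is waste-free. In almost every state with $cR\le1$, we have $z\le1$ almost everywhere and $\|\one-z\|_1=1-cR$. By Assumption~\ref{as:G}, $cR$ comes arbitrarily close to $1$ on these states. The finite-dimensional space $Y$ is closed, so $\one\in Y$ and $d\le n$. Then $W(c,y)\le\Wpr_n$, contrary to the choice of $(c,y)$. Hence no waste-free outcome exceeds $\Wpr_n$.
\end{IEEEproof}

\begin{IEEEproof}[Optimal investment]
Write $c=\copt$. Start from a partition that attains $\Delta_{n-1}$. Insert the breakpoint $1-1/n$, which cannot increase the loss, and delete all breakpoints in $(1-1/n,1)$. The resulting partition $P$ has $N\le n$ cells, and its last cell is $[1-1/n,1]$. By~\eqref{eq:cell} and~\eqref{eq:merge},
\[
\Delta(P,c)\le\Delta_{n-1}+C/n^3\le\Delta_{n+m}+C/n^3.
\]
With~\eqref{eq:sandwich} and~\eqref{eq:fixc}, this gives
\begin{equation}\label{eq:nearopt}
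W(c,y^{c,P})\ge\Wpr_{n+m}-C/n^3\ge W_n-C/n^3.
\end{equation}

We next find prices at which investors break even. Since $cR=1$ has probability zero, $W^\star$ is differentiable at $c$. Its first-order condition, multiplied by $c/\TT$, is
\[
\frac{\pi_0c}{\TT}=\E\bigl[L\bigl(\pu cR+\Gamma(cR)\bigr)\one\{cR<1\}\bigr].
\]
The revenue~\eqref{eq:revenue} therefore equals $\pi_0c/\TT$ exactly when $\sigma=\sigma^\star:=E_0+E_1$, where
\[
E_0:=\E[L\pu\one\{cR\ge1\}],\qquad E_1:=\int_0^1(\Gamma_P-\Gamma)\,\varphi_c\dd s.
\]
The number $E_0$ does not depend on $n$, and it is positive because $\overline r>1/c$. The derivative $\Gamma'(s)=\nu(s)+sB''(s)$ is Lipschitz on $(0,1)$. Writing $h_j$ for the cell lengths and using~\eqref{eq:cell}, we obtain
\[
|E_1|\le C\sum_jh_j^3\le C\Delta(P,c)\le C/n^2.
\]
Since the last cell has length $1/n$,
\[
b_N(0)=E_0+\E[L\pu\xi_N\one\{cR<1\}]\ge E_0+\frac1{Cn}.
\]
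Thus $0<\sigma^\star<b_N(0)$ for large $n$. By Lemma~\ref{lem:ce}, the class outcome at capacity $c$ is a long-term equilibrium of the market with thresholds $p_j/c$.

It remains to exclude other equilibrium capacities. Varying $\sigma$ around $\sigma^\star$ shows that, for some $\varepsilon>0$, the same capacity and holdings form a long-term equilibrium of this market when the investment cost is $\pi_0+\varepsilon$, and also when it is $\pi_0-\varepsilon$. Apply Lemma~\ref{lem:lt} at both costs. Every feasible outcome $(c',y')$ of this market then satisfies, at the true cost,
\[
W(c',y')\le W(c,y^{c,P})-\varepsilon|c'-c|.
\]
By Lemma~\ref{lem:lt} at the true cost, every long-term equilibrium has welfare $W(c,y^{c,P})$. It therefore has capacity $\copt$ and satisfies the bound~\eqref{eq:nearopt}.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:sf}}

\begin{IEEEproof}
We show that any partition has at most one cell that is not dominant. Lemma~\ref{lem:dim} then bounds every disjoint family of beaten intervals by $d$, and the proof of Theorem~\ref{thm:main} applies with $m=2$.

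Choose monetary units so that $\Lambda=1$ and $\vb\le5.8$. Since $\vb\le\pmin$, condition~\eqref{eq:dominant} reduces to $H(b)\le\kappa_j|b-\lambda_j|$. For a cell $j$ of width $D$,
\[
\alpha_j=\alpha(D):=\frac D2+\frac D2\,\mathcal L\Bigl(\frac D2\Bigr)=D-1+\frac D{e^D-1}.
\]
The function $\alpha(D)-D/2$ is positive and increasing. In particular, $\alpha_l>\beta_l$ in every cell, so $H$ increases with the premium. The required inequality therefore holds at all cutoffs $b\le v_j^-$. At a cutoff $b=v_j^++t$, it holds with equality if $t=0$. For $t>0$, by~\eqref{eq:height}, it holds if
\begin{equation}\label{eq:theta}
\alpha(D)\le\theta(t):=\frac t{e^{t/3}-1}.
\end{equation}
The function $\theta$ is decreasing and satisfies $\theta(t)\ge3-t/2$. We verify~\eqref{eq:theta} in three cases.
\begin{itemize}
\item If $D\le1.5$, then $t\le5.8$, and $\alpha(1.5)<0.94<0.98<\theta(5.8)$.
\item If $1.5<D\le2$, then $t\le4.3$, and $\alpha(2)<1.32<1.34<\theta(4.3)$.
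\item If $v_j^-\ge2$, then $D+t\le3.8$, and $\alpha(D)+t/2\le\alpha(D+t)\le\alpha(3.8)<2.89<3$.
\end{itemize}
A cell that is not dominant thus has $v_j^-<2$ and $D>2$, so $v_j^-<2<v_j^+$. At most one cell has this property.
\end{IEEEproof}

\end{document}
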